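# Viscosity Solutions of MinSup Problems with Quasi-equilibrium Constraints without Lower Semicontinuity of the Constraint Map

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lignola and Morgan obtained viscosity solutions for MinSup problems with quasi-equilibrium constraints in Banach spaces, assuming among other things that the constraint map is lower semicontinuous. Without this assumption their approximate values may have the wrong limit. We replace their single tolerance by finite chains of tolerances, and prove an existence theorem that contains their result for strict ε-solutions.

In particular, lower semicontinuity of the constraint map can be deleted from their hypotheses when the leader's set is compact metrizable and the follower's set is weakly compact in a separable space. The chains are then chosen depending on the problem. One explicit choice works, with Hölder rates, for all problems on compact finite dimensional sets whose data are continuous and definable in a polynomially bounded o-minimal structure. For problems on boxes with lower level data in a Denjoy–Carleman class, a choice independent of the problem exists if and only if the class is quasianalytic.

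## 1 Introduction

Let $H$ be a nonempty sequentially compact subset of a Hausdorff space $(X,\tau)$. Let $K$ be a nonempty closed convex subset of a real Banach space $E$, whose strong and weak topologies are written $s$ and $w$. A function $h:H\times K\times K\to\mathbb R$ and a map $S:H\times K\rightrightarrows K$ with nonempty values define, for each $x\in H$, a quasi-equilibrium problem with solution set

$$\mathcal Q(x)=\{u\in K:\ u\in S(x,u)\ \text{ and }\ h(x,u,v)\le 0\ \ \forall\, v\in S(x,u)\}.$$

We always assume that $\mathcal Q(x)\ne\emptyset$. A pessimistic leader with cost $f:H\times K\to\mathbb R\cup\{+\infty\}$ faces the problem

$$(MS)\qquad \text{minimize over } H\quad F(x)=\sup_{u\in\mathcal Q(x)}f(x,u).$$

Its value $\omega=\inf_H F$ need not be attained. Lignola and Morgan [10] therefore replace $\mathcal Q$ by

$$\mathfrak S^\varepsilon(x)=\{u\in K:\ d(u,S(x,u))<\varepsilon\ \text{ and }\ h(x,u,v)<\varepsilon\ \ \forall\, v\in S(x,u)\}.$$

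Their main result [10, Corollary 4.2] gives conditions under which the regularized problems have solutions and their values tend to $\omega$. Adapting a term of Attouch [1], they call the limits of these solutions *viscosity solutions*.

Besides convexity and monotonicity, their conditions require $S$ to be $(\tau\times w,s)$-lower semicontinuous. In finite dimension this plays the role of a constraint qualification. In infinite dimension it asks for Mosco convergence of the constraint sets along weakly convergent sequences. It cannot be dropped as long as $\mathfrak S^\varepsilon$ is used.

**Example 1.1** Let $H=[0,1]$, $K=[-1,1]$, $h(x,u,v)=u-v$, $f(x,u)=1-u^2$ and
$$S(x,u)=\{v\in K:\ u^2(u^3-v)\le0\}.$$
Then $S(x,0)=K$, and $S(x,u)=[u^3,1]$ for $u\neq0$. Hence $\mathcal Q(x)=\{-1,1\}$ and $\omega=0$. However, every $u<0$ close enough to $0$ belongs to $\mathfrak S^\varepsilon(x)$, so the regularized value is $1$ for every $\varepsilon$. All the other hypotheses of [10] hold.

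The false solutions in this example are exposed by slightly relaxing the constraint on the test point $v$. We shall therefore test each candidate against finitely many relaxations, each much finer than the previous one. A *stopping rule* says how many tests are enough. Our results are as follows.

- **Existence** (Theorem 4.1). Under the semicontinuity and compactness assumptions of Section 2, which do not include lower semicontinuity of $S$, every regularized problem has a solution. For all sufficiently strict families of stopping rules, the values tend to $\omega$ and viscosity solutions exist. How strict is enough depends on the problem. Convexity and monotonicity are not needed when $h(x,\cdot,\cdot)$ is $(w\times s)$-lower semicontinuous.
- **An explicit regularization** (Theorems 4.1 and 4.2). One explicit family of rules gives back $\mathfrak S^\varepsilon$ under the hypotheses of [10]. The same family converges at a Hölder rate, with no constraint qualification, on compact finite dimensional sets when the data are continuous and definable in a polynomially bounded o-minimal structure. This covers semialgebraic data and real analytic data on boxes.
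- **Sharpness** (Theorem 5.1). For problems on boxes with lower level data in a given Denjoy–Carleman class, a single family of rules works for all problems exactly when the class is quasianalytic. Otherwise $\omega$ can be a non-Borel function of a parameter.

Corollary 4.2 of [10] also asserts existence for a second regularization, with tolerance $\varepsilon\|u-v\|$. Example 4.2 shows that this assertion is false as stated, so we extend only the assertion on $\mathfrak S^\varepsilon$.

Strict ε-solutions come from Loridan and Morgan [13]. Viscosity solutions were later developed in [11], [12] for lower level minimization problems, whose feasible set does not depend on $u$; see also the survey [3]. For such problems, the solvability result [17, Theorem 2.3.4] still uses a lower semicontinuous constraint map. Parra and Salas [14] avoid that assumption, but they assume that $F$ is lower semicontinuous, and their relaxed problems may have no solution. Royset [16] obtains stability in the optimistic case by penalizing the constraints on the test point. We know of no existence theorem for viscosity solutions of $(MS)$ without lower semicontinuity of $S$.

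The underlying difficulty is familiar in generalized semi-infinite programming, where the closure of the feasible set has been described under generic assumptions [7]. Łojasiewicz inequalities for discontinuous functions [4] bound the distance to an enlarged zero set, whereas we need the distance to $\mathcal Q(x)$ itself. Our stopping rules are an instance of the classical notion of a bar, or well-founded tree [9]. Bolte, Le, Pauwels and Vaiter [2] remark that bilevel problems can produce non-Borel sets.

## 2 Preliminaries and auxiliary results

All topological notions are sequential. In $E$, the symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. The map $S$ is called:

- *closed* if its graph is $(\tau\times w\times w)$-closed;
- *subcontinuous* if, whenever $x_n\to x$ and $u_n\rightharpoonup u$, every sequence $v_n\in S(x_n,u_n)$ has a weakly convergent subsequence;
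- *lower semicontinuous* if, whenever $x_n\to x$ and $u_n\rightharpoonup u$, every $v\in S(x,u)$ is a strong limit of points $v_n\in S(x_n,u_n)$.

We measure separately the infeasibility of a candidate $u$ and that of a test point $v$.

**Definition 2.1** *Two functions $\gamma:H\times K\to[0,+\infty[$ and $g:H\times K\times K\to[0,+\infty]$ form an admissible pair for $S$ if*
$$\gamma(x,u)=0\iff u\in S(x,u),\qquad g(x,u,v)=0\iff v\in S(x,u),$$
*and the following hold:*

$G_1$) *$\gamma$ is $(\tau\times s)$-upper semicontinuous, and $\gamma(x,u)=0$ whenever $u_n\rightharpoonup u$ and $\gamma(x,u_n)\to0$;*

$G_2$) *$g$ is $(\tau\times s\times w)$-lower semicontinuous, and $(v_n)_n$ has a weakly convergent subsequence whenever $x_n\to x$, $u_n\to u$ and $g(x_n,u_n,v_n)\le1$;*

$G_3$) *if $u_n\rightharpoonup u$ and $v\in S(x,u)$, there exist $v_n\to v$ in $K$ with $g(x,u_n,v_n)\to0$.*

**Proposition 2.1** *An admissible pair exists in each of the following cases.*

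*i) $S$ is closed, subcontinuous and lower semicontinuous. One can take $\gamma(x,u)=d(u,S(x,u))$, with $g=0$ on the graph of $S$ and $g=+\infty$ elsewhere.*

*ii) $K$ is weakly compact and $S(x,u)=\{v\in K: c(x,u,v)\le0\}$, where $c$ is real-valued and $(\tau\times w\times w)$-lower semicontinuous, $c(x,\cdot,v)$ is $w$-upper semicontinuous, and $(x,u)\mapsto c(x,u,u)$ is $(\tau\times s)$-upper semicontinuous. One can take $g=\max\{c,0\}$ and $\gamma(x,u)=g(x,u,u)$.*

*iii) $H$ is metrizable, $E$ is separable, $K$ is weakly compact and $S$ is closed.*

**Proof**
i) The values of $S$ are closed, so $\gamma$ has the required zeros. Let $x_n\to x$, $u_n\to u$ and $v\in S(x,u)$. Lower semicontinuity gives $\limsup_n\gamma(x_n,u_n)\le\|u-v\|$, so $\gamma$ is upper semicontinuous. If $u_n\rightharpoonup u$ and $\gamma(x,u_n)\to0$, there are $z_n\in S(x,u_n)$ with $z_n-u_n\to0$. Then $z_n\rightharpoonup u$, and $u\in S(x,u)$ by closedness. Condition $G_2$) follows from closedness and subcontinuity, and $G_3$) from lower semicontinuity.

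ii) Conditions $G_1$) and $G_2$) follow from the semicontinuity of $c$ and the weak sequential compactness of $K$. Condition $G_3$) holds with $v_n=v$.

iii) The weak topology of $K$ is metrizable. Fix a metric for the topology $\tau\times w\times w$ on $H\times K\times K$, and let $c$ be the distance to the graph of $S$. This function is continuous, so ii) applies. □

Our **basic assumptions** are that an admissible pair has been fixed and that the following hold:

$H_1$) for every $(x,u)\in H\times K$ and every $x_n\to x$, there exist $u_n\to u$ in $K$ such that $\limsup_n h(x_n,u_n,v_n)\le h(x,u,v)$ whenever $v_n\rightharpoonup v$ in $K$;

$H_2$) for every $x\in H$, one of the following holds:

- $h(x,\cdot,\cdot)$ is $(w\times s)$-lower semicontinuous;
- $S(x,\cdot)$ is convex-valued, $h(x,u,u)=0$ for all $u$, $h(x,u,\cdot)$ is concave, $h(x,\cdot,v)$ is lower semicontinuous on segments, and $\liminf_n h(x,u_n,v_n)+h(x,v,u)\ge0$ whenever $u_n\rightharpoonup u$ and $v_n\to v$;

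$F_1$) $f$ is $(\tau\times s)$-lower semicontinuous;

$F_2$) the set $\{u\in K:f(x,u)\ge a\}$ is weakly sequentially compact for all $x\in H$ and $a\in\mathbb R$.

Condition $H_1$) also applies to test points defined only along a subsequence, since the missing terms can be set equal to $v$.

**Remark 2.1** The hypotheses of [10, Corollary 4.2] imply $H_1$), $H_2$), $F_1$) and $F_2$), and lower semicontinuity of $S$ is not used in this implication. Only $F_2$) needs an argument.

In [10] the superlevel sets of $f(x,\cdot)$ lie in weakly sequentially compact sets. Moreover, for each $x$ there are $x_n\to x$ such that $\limsup_nf(x_n,z_n)\le f(x,u)$ whenever $z_n\rightharpoonup u$. Let $u_k\rightharpoonup u$ with $f(x,u_k)\ge a$. By $F_1$), there are $n_1<n_2<\dots$ with $f(x_{n_k},u_k)\ge a-1/k$. Taking $z_{n_k}=u_k$, and $z_n=u$ for the other indices, gives $f(x,u)\ge a$.

The second case of the next lemma is Minty's argument, used in the same way in [10].

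**Lemma 2.1** *Under the basic assumptions, let $u_n\rightharpoonup u$ in $K$ and $\gamma(x,u_n)\to0$. Suppose that for every $v\in S(x,u)$ there are $v_n\to v$ in $K$ with $\limsup_nh(x,u_n,v_n)\le0$. Then $u\in\mathcal Q(x)$.*

**Proof**
By $G_1$), $u\in S(x,u)$. This settles the first case of $H_2$).

In the second case we get $h(x,v,u)\ge0$ for all $v\in S(x,u)$. Fix such a $v$ and put $v_\lambda=(1-\lambda)u+\lambda v\in S(x,u)$ for $0<\lambda<1$. By concavity,
$$0=h(x,v_\lambda,v_\lambda)\ge(1-\lambda)h(x,v_\lambda,u)+\lambda h(x,v_\lambda,v)\ge\lambda h(x,v_\lambda,v).$$
Dividing by $\lambda$ and letting $\lambda\to0$ gives $h(x,u,v)\le0$. □

The word *definable* will refer to a fixed polynomially bounded o-minimal expansion of the real field. Polynomial boundedness means that every definable function of one variable has at most polynomial growth at $+\infty$. The semialgebraic and the globally subanalytic sets are examples [6]. We use three standard facts [5]:

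- the domain of a definable function has a finite definable partition such that the function is continuous on each piece;
- if $Y\neq\emptyset$ is definable, then $\dim(\overline Y\setminus Y)<\dim Y=\dim\overline Y$;
- every point of $\overline Y$ is the origin of a continuous definable curve on $[0,1]$ that maps $]0,1]$ into $Y$.

We also need a well-known form of the Łojasiewicz inequality.

**Lemma 2.2** *Let $\varphi,\psi:Y\to[0,+\infty[$ be definable, and suppose that $\psi(y_n)\to0$ whenever $\varphi(y_n)\to0$. Then, for every sufficiently large $q$,*
$$\varphi(y)\le r^q\ \Longrightarrow\ \psi(y)<r\qquad\forall\,y\in Y,\ \ \forall\, r\in\,]0,1/2].$$

**Proof**
The function $\eta(r)=\inf(\{1\}\cup\{\varphi(y):\psi(y)\ge r\})$ is definable, positive and nondecreasing. By polynomial boundedness, $\eta(r)>r^q$ for some $q$ and all small $r$. After increasing $q$, this holds on all of $]0,1/2]$. □

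In particular, continuous definable functions on compact sets are Hölder continuous.

## 3 Chains of tolerances and convergence of the approximate values

A *chain* is a sequence $t=(t_0,\dots,t_{N+1})$, with $N\ge0$, such that
$$0<t_0\le1/2,\qquad 0<t_{i+1}\le t_i^2 .$$
*Infinite chains* are defined by the same inequalities. Note that $t_i\le2^{-2^i}$ and $2t_{i+1}\le t_i$.

A point $u\in K$ *passes* the chain $t$ at $x$ if $\gamma(x,u)<t_N$ and, for $i=0,\dots,N$,
$$h(x,u,v)<t_i\quad\text{for every }v\in K\text{ with }g(x,u,v)\le t_{i+1}.\tag{1}$$
A point that passes a chain also passes its initial segments.

**Definition 3.1** *A stopping rule is a set $T$ of finite chains that contains an initial segment of every infinite chain, and contains every finite extension of each of its elements. We put*
$$\mathfrak D^T(x)=\{u\in K: u\text{ passes some }t\in T\text{ at }x\},\qquad F_T(x)=\sup_{u\in\mathfrak D^T(x)}f(x,u),\qquad\delta_T=\inf_HF_T.$$

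The intersection of two rules is a rule. The rules therefore form a set directed by reverse inclusion, which is the same for all problems. We write $\lim_T$ for limits along this set.

For $0<\varepsilon\le1/2$, the *standard rule* is
$$T_\varepsilon=\{(t_0,\dots,t_{N+1}):\ N\ge N(\varepsilon),\ t_N\le\varepsilon\},\qquad N(\varepsilon)=\lfloor\log_2\log_2(1/\varepsilon)\rfloor .$$
We denote the corresponding objects by $\mathfrak D^\varepsilon$, $F_\varepsilon$ and $\delta_\varepsilon$.

**Remark 3.1** For the pair of Proposition 2.1 i), $u$ passes $t$ at $x$ exactly when $u\in\mathfrak S^{t_N}(x)$. The rule $T_\varepsilon$ contains a chain with $t_N=\varepsilon$: take $N=N(\varepsilon)$, $t_i=2^{-2^i}$ for $i<N$, and $t_{N+1}=\varepsilon^2$. Hence $\mathfrak D^\varepsilon=\mathfrak S^\varepsilon$ in this case.

**Proposition 3.1** *Under the basic assumptions, every stopping rule $T$ has the following properties:*

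*i) $\mathfrak D^T$ is $(\tau,s)$-lower semicontinuous;*

*ii) $\mathcal Q(x)$ is contained in the strong closure of $\mathfrak D^T(x)$, and in $\mathfrak D^T(x)$ itself if every $h(x,u,\cdot)$ is $w$-upper semicontinuous;*

*iii) $F_T\ge F$, and $F_T$ is $\tau$-lower semicontinuous and attains its minimum on $H$.*

**Proof**
i) Let $u$ pass $t\in T$ at $x$, let $x_n\to x$, and take $u_n\to u$ from $H_1$). We show that $u_n$ passes $t$ at $x_n$ for large $n$.

By $G_1$), $\gamma(x_n,u_n)<t_N$ eventually. If (1) failed for infinitely many $n$, then along a subsequence and for a fixed $i$ there would be points $v_n$ with
$$g(x_n,u_n,v_n)\le t_{i+1},\qquad h(x_n,u_n,v_n)\ge t_i.$$
By $G_2$), a further subsequence converges weakly to some $v\in K$ with $g(x,u,v)\le t_{i+1}$. By $H_1$), $h(x,u,v)\ge t_i$. This contradicts (1).

ii) Let $u\in\mathcal Q(x)$, and take $u_n\to u$ from $H_1$) applied to the constant sequence $x_n=x$. If $h(x,u,\cdot)$ is $w$-upper semicontinuous, take $u_n=u$. We claim that for each $r\in\,]0,1/2]$ there is $r'\in\,]0,r^2]$ such that, for all large $n$ and all $v\in K$,
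$$g(x,u_n,v)\le r'\ \Longrightarrow\ h(x,u_n,v)<r .$$
Otherwise there are $n_1<n_2<\dots$ and points $v_k$ with $g(x,u_{n_k},v_k)\le r^2/k$ and $h(x,u_{n_k},v_k)\ge r$. By $G_2$) and $H_1$), a subsequence converges weakly to some $v\in S(x,u)$ with $h(x,u,v)\ge r$. This is impossible, since $u\in\mathcal Q(x)$.

Applying the claim repeatedly from $t_0=1/2$ produces an infinite chain. One of its initial segments $t$ belongs to $T$. This segment imposes finitely many conditions, and $\gamma(x,u_n)\to0$ by $G_1$). Hence $u_n$ passes $t$ at $x$ for large $n$.

iii) The inequality $F_T\ge F$ follows from ii) and $F_1$). If $x_n\to x$ and $u\in\mathfrak D^T(x)$, the sequence found in i) gives
$$f(x,u)\le\liminf_nf(x_n,u_n)\le\liminf_nF_T(x_n).$$
So $F_T$ is lower semicontinuous, and it attains its minimum because $H$ is sequentially compact. □

The next result is the step that does without lower semicontinuity of $S$.

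**Proposition 3.2** *Under the basic assumptions, let $x\in H$ and let $a>F(x)$ be real. Let $T(x,a)$ be the set of chains that are passed at $x$ by no point $u$ with $f(x,u)\ge a$. Then $T(x,a)$ is a stopping rule. Consequently,*
$$\lim_TF_T(x)=F(x)\quad\forall\,x\in H,\qquad\lim_T\delta_T=\omega .$$

**Proof**
The set $T(x,a)$ is closed under extension. Suppose that some infinite chain $(t_i)_i$ has no initial segment in it. Then for every $N$ there is a point $u_N$ that passes $(t_0,\dots,t_{N+1})$ at $x$ and satisfies $f(x,u_N)\ge a$. By $F_2$), along a subsequence $u_N\rightharpoonup u$ with $f(x,u)\ge a$. Moreover $\gamma(x,u_N)<t_N\to0$.

Let $v\in S(x,u)$, and take $v_N\to v$ from $G_3$). For each fixed $i$, we eventually have $N\ge i$ and $g(x,u_N,v_N)\le t_{i+1}$. By (1), $h(x,u_N,v_N)<t_i$ for these $N$. Since $t_i\to0$, we get $\limsup_Nh(x,u_N,v_N)\le0$. Lemma 2.1 now gives $u\in\mathcal Q(x)$, so $F(x)\ge a$, a contradiction.

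For every rule $T\subseteq T(x,a)$ we have $F(x)\le F_T(x)\le a$ and $\omega\le\delta_T\le a$. Both limits follow. When $F(x)$ or $\omega$ equals $+\infty$, the corresponding limit follows from $F_T\ge F$. □

We now show that the standard rules suffice for definable data. The following error bound is stated with a single variable $z$, because we shall apply it on three different sets.

**Proposition 3.3** *Let $P$ and $V$ be nonempty compact definable sets. Let $\gamma:P\to[0,+\infty[$, $g:P\times V\to[0,+\infty[$ and $h:P\times V\to\mathbb R$ be continuous and definable. Assume that*
$$Z=\{z\in P:\ \gamma(z)=0,\ \text{ and } h(z,v)\le0\text{ whenever }g(z,v)=0\}$$
*is nonempty. Define passing a chain as above, with $z$ in place of $(x,u)$ and $V$ in place of $K$. Then there is $\alpha>0$ such that, for all small $\varepsilon$, every $z$ that passes a chain of $T_\varepsilon$ satisfies $d(z,Z)<\varepsilon^\alpha$.*

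**Proof**
Consider the residual
$$\rho(z)=\max\big\{\gamma(z),\ \sup\{h(z,v):g(z,v)=0\}\big\},$$
where $\sup\emptyset=-\infty$. It is nonnegative, definable and zero exactly on $Z$. In general it is discontinuous.

*Step 1: layers.* Put $Y_0=P$. Let $Y_{j+1}$ be the closure of the set of points where the restriction of $\rho$ to $Y_j$ is discontinuous. These sets are compact and definable.

Suppose $Y_j\ne\emptyset$, and partition it into finitely many definable pieces on which $\rho$ is continuous. A discontinuity point must lie in $\overline C\setminus C$ for some piece $C$. Hence $\dim Y_{j+1}<\dim Y_j$, and $Y_m=\emptyset$ for $m=\dim P+1$. Put $W_j=Z\cup Y_j$, so that $W_0=P$ and $W_m=Z$.

We claim that $d(y_n,W_{j+1})\to0$ whenever $y_n\in W_j$ and $\rho(y_n)\to0$. Otherwise a subsequence stays away from $W_{j+1}$. It then lies in $Y_j$, and we may assume that it converges to some $y\in Y_j\setminus W_{j+1}$. The restriction of $\rho$ to $Y_j$ is continuous at $y$, so $\rho(y)=0$. Thus $y\in Z\subseteq W_{j+1}$, a contradiction.

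Apply Lemma 2.2 to this claim and to the uniform continuity of the data. We obtain an integer $\ell\ge1$ such that, with $q=2^\ell$, for all $r\in\,]0,1/2]$ and $j<m$,
$$y\in W_j,\quad \rho(y)\le r^q\ \Longrightarrow\ d(y,W_{j+1})<r,\tag{2}$$
$$|y-z|\le r^q\ \Longrightarrow\ |\gamma(y)-\gamma(z)|,\ |g(y,v)-g(z,v)|,\ |h(y,v)-h(z,v)|<r\quad\forall\,v\in V.\tag{3}$$

*Step 2: passing from one layer to the next.* Let $z$ pass $(t_0,\dots,t_{N+1})$, and note that $t_{i+\ell}\le t_i^q$. We show that, for $j<m$ and $2\ell+3\le k\le N$,
$$d(z,W_j)<t_k\ \Longrightarrow\ d(z,W_{j+1})<t_{k-2\ell-3}.\tag{4}$$

Choose $y\in W_j$ with $|y-z|<t_k$. Then (3) applies with $r=t_{k-\ell}$. If $g(y,v)=0$, we get $g(z,v)<t_{k-\ell}$. By (1), $h(z,v)<t_{k-\ell-1}$, and so $h(y,v)<2t_{k-\ell-1}$. Likewise $\gamma(y)<t_N+t_{k-\ell}\le2t_{k-\ell-1}$. Therefore
$$\rho(y)\le2t_{k-\ell-1}\le t_{k-\ell-2}\le t_{k-2\ell-2}^{\,q}.$$
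By (2), $d(y,W_{j+1})<t_{k-2\ell-2}$. It follows that
$$d(z,W_{j+1})<t_k+t_{k-2\ell-2}\le t_{k-2\ell-3},$$
which proves (4).

*Step 3: conclusion.* Put $L=m(2\ell+3)$, and let $\varepsilon$ be so small that $N(\varepsilon)\ge L$. Suppose the chain belongs to $T_\varepsilon$. Starting from $d(z,W_0)=0<t_N$ and applying (4) $m$ times, we obtain
$$d(z,Z)<t_{N-L}\le2^{-2^{N(\varepsilon)-L}}.$$
Since $2^{N(\varepsilon)}>\frac12\log_2(1/\varepsilon)$, the right-hand side is at most $\varepsilon^\alpha$ with $\alpha=2^{-L-1}$. □

**Proposition 3.4** *Under the basic assumptions, let $x\in H$ satisfy one of the following conditions:*

$L$) *the map $S(x,\cdot)$ is $(w,s)$-lower semicontinuous;*

$D$) *$E$ is a Euclidean space, $K$ is compact and definable, and $\gamma(x,\cdot)$, $g(x,\cdot,\cdot)$ and $h(x,\cdot,\cdot)$ are real-valued, continuous and definable.*

*Then $F_\varepsilon(x)\to F(x)$ as $\varepsilon\to0$.*

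**Proof**
We know that $F_\varepsilon(x)\ge F(x)$. If convergence fails, there are $a>F(x)$, $\varepsilon_n\to0$ and $u_n\in\mathfrak D^{\varepsilon_n}(x)$ with $f(x,u_n)\ge a$. By $F_2$) we may assume that $u_n\rightharpoonup u$ and $f(x,u)\ge a$.

Assume $L$). We have $\gamma(x,u_n)<\varepsilon_n$, and $h(x,u_n,\cdot)<\varepsilon_n$ on $S(x,u_n)$. Every $v\in S(x,u)$ is a strong limit of points of $S(x,u_n)$, so Lemma 2.1 gives $u\in\mathcal Q(x)$.

Assume $D$). Proposition 3.3 with $P=V=K$ shows that $u$ lies in the closure of $\mathcal Q(x)$.

In both cases $F_1$) gives $f(x,u)\le F(x)<a$, a contradiction. □

## 4 Viscosity solutions

A *schedule* is a family $\mathcal R=(R_\varepsilon)_{0<\varepsilon\le1/2}$ of stopping rules such that $R_\varepsilon\subseteq R_\eta$ for $\varepsilon\le\eta$. The *standard schedule* is $(T_\varepsilon)_\varepsilon$. A schedule $\mathcal R$ is *stricter* than $\mathcal R^*$ if $R_\varepsilon\subseteq R^*_\varepsilon$ for every $\varepsilon$.

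**Definition 4.1** *A point $\widetilde x\in H$ is a viscosity solution of $(MS)$ for the schedule $\mathcal R$ if there are $\varepsilon_n\downarrow0$ and $x_n\in H$ such that:*

$V_0$) *$x_n\to\widetilde x$;*

$V_1$) *$x_n$ minimizes $F_{R_{\varepsilon_n}}$ on $H$;*

$V_2$) *$F_{R_{\varepsilon_n}}(x_n)\to\omega$.*

These are the conditions of [10, Definition 4.2], with $V_0$) strengthened to convergence.

As [10, Remark 4.1] allows, we do not require the maps to form an *inner regularization*. That notion also demands that weak limits of approximate solutions at $x_n\to x$, with tolerances tending to zero, belong to $\mathcal Q(x)$. For maps containing $\mathcal Q$ this forces $\mathcal Q$ to have a closed graph, which may be false here. For instance, $K=[-1,1]$, $h=u-v$ and $S(x,u)=\{v\in K:u^2(u-v)\le0\}$ give $\mathcal Q(x)=K\setminus\{0\}$.

**Theorem 4.1** *Under the basic assumptions there is a schedule $\mathcal R^*$ such that every stricter schedule $\mathcal R$, including $\mathcal R^*$ itself, has the following properties:*

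*i) each $F_{R_\varepsilon}$ attains its minimum on $H$, and $\delta_{R_\varepsilon}\downarrow\omega$ as $\varepsilon\downarrow0$;*

*ii) if $\varepsilon_n\downarrow0$ and $x_n$ minimizes $F_{R_{\varepsilon_n}}$, then $F(x_n)\to\omega$, and a subsequence of $(x_n)_n$ converges to a viscosity solution.*

*If each $x\in H$ satisfies $L$) or $D$), then $\mathcal R^*$ can be taken to be the standard schedule.*

**Proof**
By Proposition 3.1, the minima are attained and are at least $\omega$. They are monotone in $\varepsilon$ by the definition of a schedule. If $\omega=+\infty$, every schedule satisfies i).

Otherwise choose $y_k\in H$ and real numbers $a_k>F(y_k)$ with $a_k\to\omega$. By Proposition 3.2,
$$R^*_\varepsilon=T_\varepsilon\cap\bigcap_{1\le k\le1/\varepsilon}T(y_k,a_k)$$
defines a schedule. For every stricter schedule we have $\omega\le\delta_{R_\varepsilon}\le a_{\lfloor1/\varepsilon\rfloor}$, which proves i).

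If each $x$ satisfies $L$) or $D$), Proposition 3.4 gives
$$\lim_{\varepsilon\to0}\delta_\varepsilon\le\lim_{\varepsilon\to0}F_\varepsilon(x)=F(x)\qquad\forall\,x\in H.$$
So i) holds for the standard schedule, and hence for all stricter ones.

Finally, ii) follows from $\omega\le F(x_n)\le\delta_{R_{\varepsilon_n}}$ and the sequential compactness of $H$. □

The schedule constructed in the general case depends on the problem and is not explicit. Section 5 shows that this dependence is unavoidable.

**Corollary 4.1**

*i) Let $S$ be closed, subcontinuous and lower semicontinuous, and assume $H_1$), $H_2$), $F_1$) and $F_2$). Then $(MS)$ has a viscosity solution for the regularization $\mathfrak S^\varepsilon$.*

*ii) Let $H$ be metrizable, $E$ separable, $K$ weakly compact and $S$ closed, and assume $H_1$), $H_2$), $F_1$) and $F_2$). Then $(MS)$ has a viscosity solution for a suitable admissible pair and schedule.*

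*iii) Let $H$ and $K$ be compact subsets of Euclidean spaces, let $S$ have a closed graph, and let $h$ and $f$ be real-valued and continuous. Let $g$ be the distance to the graph of $S$, and let $\gamma(x,u)=g(x,u,u)$. Then $(MS)$ has a viscosity solution for a suitable schedule. If $K$, $h$ and the graph of $S$ are definable, the standard schedule works.*

**Proof**
Combine Theorem 4.1 with Proposition 2.1. For i), use condition $L$) and Remark 3.1. In iii), continuity and compactness give the basic assumptions, and definability gives $D$). □

By Remark 2.1, part i) contains the theorem of [10] on $\mathfrak S^\varepsilon$. In the setting of part ii), the other hypotheses of [10] suffice without lower semicontinuity of $S$. Part iii) needs no convexity of $S$ or $h$, no monotonicity and no constraint qualification.

**Example 4.1** Let $\Omega$ be a bounded open set and $K$ a closed ball centred at $0$ in $H_0^1(\Omega)$. Consider the obstacle-type data
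$$S(x,u)=\{v\in K:v\le\Phi(x,u)\},\qquad h(x,u,v)=\int_\Omega\nabla u\cdot\nabla(u-v)-\langle b(x),u-v\rangle,$$
and the cost $f(x,u)=\|u-u_d\|^2_{L^2}+j(x)$. Suppose that $\Phi\ge0$ is $(\tau\times w,s)$-continuous with values in $L^2(\Omega)$, that $b:H\to H^{-1}(\Omega)$ is norm continuous, and that $j$ is lower semicontinuous.

By Rellich's theorem, Proposition 2.1 ii) applies to $c=\|(v-\Phi(x,u))^+\|_{L^2}$, and $F_2$) holds. Condition $H_1$) holds with $u_n=u$, and the first case of $H_2$) holds. So Theorem 4.1 applies whenever $\mathcal Q$ has nonempty values.

Here $S$ need not be lower semicontinuous. On $\Omega=\,]0,1[$, take $\Phi(x,0)=1$ and
$$\Phi(x,u)(y)=\min\{1,\ |y-1/2|/\|u\|_{L^2}\}\quad\text{for }u\ne0.$$
The restriction $v(1/2)\le0$ is imposed for every $u\neq0$, but not for $u=0$.

When the data are definable in all variables, the convergence is quantitative. Let $\mathcal M$ be the set of limits of sequences $(x_n)_n$ in $H$ with $F(x_n)\to\omega$.

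**Theorem 4.2** *Let $H$ and $K$ be compact definable subsets of Euclidean spaces, and let $(\gamma,g)$ be an admissible pair. Assume that $\gamma$, $g$, $h$ and $f$ are real-valued, continuous and definable. Then there is $\beta>0$ such that, for all small $\varepsilon$:*

*i) the graph of $\mathfrak D^\varepsilon$ contains the graph of $\mathcal Q$ and lies within distance $\varepsilon^\beta$ of it;*

*ii) $0\le\delta_\varepsilon-\omega\le\varepsilon^\beta$;*

*iii) $d(x_\varepsilon,\mathcal M)\le\varepsilon^\beta$ for every minimizer $x_\varepsilon$ of $F_\varepsilon$.*

*In particular, if the graph of $\mathcal Q$ is closed, then $(\mathfrak D^\varepsilon)_\varepsilon$ is an inner regularization in the sense of [10].*

**Proof**
The basic assumptions hold by continuity and compactness. It is enough to find an exponent for each statement separately.

i) Apply Proposition 3.1 ii), and Proposition 3.3 with $P=H\times K$ and $V=K$. Together with Proposition 3.1 i), this also proves the last assertion.

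ii) The function $F$ is bounded and definable. The set $\mathcal M$ consists of the $x$ such that $(x,\omega)$ lies in the closure of the graph of $F$. It is therefore nonempty and definable. By curve selection there are continuous definable maps $\xi:[0,1]\to H$ and $\phi:[0,1]\to\mathbb R$ with
$$\phi(0)=\omega,\qquad\phi(r)=F(\xi(r))\quad\text{for }r>0.$$
Both $\phi$ and $(r,u)\mapsto f(\xi(r),u)$ are Hölder continuous, say with constant $C$ and exponent $\theta$.

Apply Proposition 3.3 on $P=[0,1]\times K$ to the data composed with $\xi$. Here $Z=\{(r,u):u\in\mathcal Q(\xi(r))\}$. Let $\alpha$ be the resulting exponent, and take $\varepsilon$ small enough that also $\eta=\varepsilon^\alpha\le1/3$.

Given $u\in\mathfrak D^\varepsilon(\xi(2\eta))$, there is $(r,u')\in Z$ at distance less than $\eta$ from $(2\eta,u)$. In particular $0<r<3\eta$, and so
$$f(\xi(2\eta),u)\le f(\xi(r),u')+C\eta^\theta\le\phi(r)+C\eta^\theta\le\omega+C(3^\theta+1)\eta^\theta .$$
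Hence $\delta_\varepsilon-\omega\le C(3^\theta+1)\varepsilon^{\alpha\theta}$. This gives ii) for any exponent smaller than $\alpha\theta$.

iii) By compactness, $F(x_n)\to\omega$ implies $d(x_n,\mathcal M)\to0$. Apply Lemma 2.2 to $F-\omega$ and $d(\cdot,\mathcal M)$, and use ii) with $F(x_\varepsilon)\le\delta_\varepsilon$. □

We end this section with the second regularization of [10],
$$\mathcal S^\varepsilon(x)=\{u\in K:\ d(u,S(x,u))<\varepsilon,\ \ h(x,u,v)<\varepsilon\|u-v\|\ \ \forall\,v\in S(x,u)\setminus\{u\}\}.$$
For reflexive $E$, Corollary 4.2 of [10] asserts that it too yields a viscosity solution.

**Example 4.2** Let $H=K=[0,1]$, $S(x,u)=[\max\{u-x,0\},1]$, $h(x,u,v)=u-v$ and $f(x,u)=x+u$. All the hypotheses of that corollary hold. For $0<\varepsilon\le1$,
$$\mathcal S^\varepsilon(0)=\mathcal Q(0)=[0,1],\qquad\mathcal S^\varepsilon(x)=\mathcal Q(x)=\{0\}\quad\text{for }x>0 .$$
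The regularized objective equals $1$ at $x=0$ and equals $x$ elsewhere, so it has no minimum. Hence there is no viscosity solution for $\mathcal S^\varepsilon$. The gap lies in the proof of [10, Proposition 4.2], where the test points may converge to $u$ itself.

## 5 When one schedule suffices

Let $M=(M_k)_{k\ge0}$ be a positive sequence with $M_0=1\le M_1$ and with $(M_k/k!)_k$ logarithmically convex. Then $M$ is nondecreasing and logarithmically convex, and $M_jM_k\le M_{j+k}$.

A function on a compact box belongs to the *Denjoy–Carleman class* $C^M$ if it has a smooth extension $\varphi$ to a neighbourhood such that, for some $A>0$ and all multi-indices $\nu$,
$$|\partial^\nu\varphi|\le A^{|\nu|+1}M_{|\nu|}.$$
By the Denjoy–Carleman theorem, the class is *quasianalytic* exactly when $\sum_kM_{k-1}/M_k=+\infty$. The choice $M_k=k!$ gives the real analytic functions. The Gevrey classes, given by $M_k=(k!)^p$ with $p>1$, are not quasianalytic.

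Rolin, Speissegger and Wilkie [15] proved that the functions of a quasianalytic class $C^M$ on compact boxes are all definable in one polynomially bounded o-minimal structure.

We say that $(MS)$ is *of class $C^M$* if $H$ and $K$ are compact boxes, $f$ is real-valued and continuous, and
$$S(x,u)=\{v\in K:\ c_j(x,u,v)\le0,\ j=1,\dots,J\},$$
where $h,c_1,\dots,c_J$ belong to $C^M$. We use the pair of Proposition 2.1 ii) with $c=\max_jc_j$, so the basic assumptions hold.

A *family of class $C^M$* is given by such data on $[0,1]\times H$ in place of $H$. The first coordinate $\lambda$ is a parameter, and $\omega(\lambda)$ denotes the value of the corresponding problem on $H$.

**Lemma 5.1** *If $C^M$ is not quasianalytic, every closed set $\Gamma\subseteq\mathbb R^3$ is the zero set of a smooth function $\varphi\ge0$ with $|\partial^\nu\varphi|\le2^{|\nu|}M_{|\nu|}$ for all $\nu$.*

**Proof**
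We use the classical construction in [8, Theorem 1.3.5]. For every positive nonincreasing summable sequence $(r_k)_{k\ge0}$, it gives a smooth $\chi\ge0$ on $\mathbb R$ with integral $1$, supported in $[0,\sum_kr_k]$, such that $|\chi^{(k)}|\le2^k/(r_0\cdots r_k)$.

Take $r_0=\eta$ and $r_k=\min\{\eta,M_{k-1}/M_k\}$ for $k\ge1$. Then $\sum_kr_k\to0$ as $\eta\to0$. Since $r_k=M_{k-1}/M_k$ for large $k$, we also have $|\chi^{(k)}|\le C_\eta2^kM_k$.

For each $z\notin\Gamma$, a small multiple of a product of three translates of such a $\chi$ gives a function $\chi_z\ge0$ that is positive at $z$, vanishes on $\Gamma$, and satisfies $|\partial^\nu\chi_z|\le2^{|\nu|}M_{|\nu|}$. Countably many of the open sets $\{\chi_{z_j}>0\}$ cover the complement of $\Gamma$. The function $\varphi=\sum_{j\ge1}2^{-j}\chi_{z_j}$ has the required properties. □

**Theorem 5.1** *The following statements are equivalent:*

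*i) $C^M$ is quasianalytic;*

*ii) every problem of class $C^M$ has a viscosity solution for the standard schedule;*

*iii) there is one schedule for which every problem of class $C^M$ has a viscosity solution;*

*iv) for every family of class $C^M$, the function $\lambda\mapsto\omega(\lambda)$ is Borel measurable.*

*If i) fails, then iv) already fails with $H=[0,1]$, $K=[-1,1]$, $h=u-v$, $f=u$ and a single constraint that is affine in $v$.*

**Proof**
By [15], i) implies condition $D$) at every $x$. So i) implies ii), by Theorem 4.1. Clearly ii) implies iii).

Assume iii) with the schedule $\mathcal R$, and consider a family of class $C^M$. By Proposition 3.1 applied on $[0,1]\times H$, the function $F_{R_\varepsilon}$ is lower semicontinuous in $(\lambda,x)$. Since $H$ is compact, the minimum $\delta_{R_\varepsilon}(\lambda)$ is lower semicontinuous in $\lambda$. By $V_2$) and monotonicity in $\varepsilon$, we have $\omega(\lambda)=\lim_n\delta_{R_{1/n}}(\lambda)$ for every $\lambda$. This proves iv).

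Finally, assume that i) fails. By Souslin's theorem there is a $G_\delta$ set $G\subseteq[0,1]^2$ whose projection $\Lambda$ on the first coordinate is not Borel [9, Section 14]. Write $[0,1]^2\setminus G=\bigcup_{k\ge1}C_k$ with each $C_k$ compact. The set
$$\Gamma=\big([0,1]^2\times\{0\}\big)\cup\bigcup_{k\ge1}\big(C_k\times\{1/k\}\big)$$
is closed. Let $\varphi$ be given by Lemma 5.1, and put
$$c(\lambda,x,u,v)=u^2\big(u-\varphi(\lambda,x,u)-v\big).$$
This function belongs to $C^M$ by the Leibniz formula.

The constraint set is $K$ when $u=0$, and is $[\max\{-1,u-\varphi(\lambda,x,u)\},1]$ otherwise. With $h=u-v$, a point $u$ is a solution exactly when it is the least element of its constraint set. Hence
$$\mathcal Q_\lambda(x)=\{-1\}\cup\{1/k:(\lambda,x)\in C_k\}.$$
With $f=u$, the leader's objective equals $-1$ if $(\lambda,x)\in G$, and is positive otherwise. Therefore $\{\lambda:\omega(\lambda)=-1\}=\Lambda$, and iv) fails. □

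**Remark 5.1** This obstruction is not specific to chains. No sequence of Borel functions of $\lambda$ converges pointwise to the value of the last family. So any sequence of regularizations whose values depend Borel measurably on $\lambda$ fails for some member of that family. Yet each member satisfies all the hypotheses of [10, Corollary 4.2] except lower semicontinuity of $S$.

## 6 Conclusions

Testing approximate solutions against a chain of relaxed constraint sets gives viscosity solutions of $(MS)$ under the basic assumptions, without lower semicontinuity of the constraint map. In general the schedule has to depend on the problem. The standard schedule suffices in the setting of Lignola and Morgan, and also for continuous definable data on compact sets, where it converges at a Hölder rate. Among Denjoy–Carleman classes, quasianalyticity is the exact condition for one schedule to work for all problems. We have not estimated the Hölder exponent in terms of the data, nor studied the cost of solving the regularized problems.
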